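\documentclass[12pt]{article}
\usepackage[text={17cm,24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\spC}{\mathbb{C}}
\newcommand{\spZ}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Blind deconvolution of inverse covariance matrices for autoregressive processes of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}
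\maketitle

\begin{abstract}
Let $\bfW$ be the $N\times N$ inverse autocovariance matrix of an autoregressive process of order $p<N$, or its polynomial extension to non-stationary coefficients. We study the representations $\bfW=\bfA\ast\bfB$, where $\ast$ is matrix convolution and both factors have size at least two. Golyandina and Zhigljavsky considered $p=1,2$ and, for general $p$, diagonal $\bfB$. For every order and all real coefficients, we find all representations with symmetric non-negative definite factors. In the stationary case they correspond to the ways of writing a certain Blaschke product as a composition, and $\rank\bfA\cdot\rank\bfB=N$; hence the factors are never both positive definite. For stationary processes we also determine when a representation with arbitrary real factors exists. If $p\ge1$, $N\ge3$, $N>(p+1)^2/4$ and $(p,N)\ne(3,5)$, the criterion is an explicit condition on the autoregressive polynomial; the quadratic bound is sharp for every $p\ge3$. We extend this condition to non-stationary coefficients under further assumptions, for example $N\ge10p$. For $p=2$ we obtain deconvolutions that are missing from the earlier classification.
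\end{abstract}

\section{Introduction}

Let $L$ and $K$ be positive integers and $N=L+K-1$. The convolution of real matrices $\bfA=(a_{i,j})_{i,j=0}^{L-1}$ and $\bfB=(b_{i,j})_{i,j=0}^{K-1}$ is the $N\times N$ matrix $\bfA\ast\bfB$ with entries $\sum_{k,l}a_{k,l}b_{i-k,j-l}$, where entries with indices out of range are zero. To a matrix $\bfU$ we attach its generating function (gf) $G_\bfU(t,s)=\sum_{i,j}u_{i,j}t^is^j$. Then $G_{\bfA\ast\bfB}=G_\bfA G_\bfB$.

A \emph{deconvolution} of $\bfW$ is a representation $\bfW=\bfA\ast\bfB$ with $L,K\ge2$. We call it \emph{non-negative definite} if $\bfA$ and $\bfB$ are symmetric and non-negative definite. Our matrices $\bfW$ have $w_{0,0}=1$, and we always scale the factors so that $a_{0,0}=b_{0,0}=1$.

Consider the autoregressive model AR($p$),
\[
\xi_j=\phi_1\xi_{j-1}+\dots+\phi_p\xi_{j-p}+\varepsilon_j ,
\]
where the $\varepsilon_j$ are uncorrelated with unit variance, $0\le p<N$, and $\phi_p\neq0$ if $p\ge1$. Put
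\begin{equation}\label{eq:theta}
\alpha(t)=1-\phi_1t-\dots-\phi_pt^p,\qquad \tilde\alpha(t)=t^N\alpha(1/t),\qquad \Theta=\tilde\alpha/\alpha .
\end{equation}
The model is \emph{stationary} if $\alpha$ has no zeros in the closed unit disc. In this case $\bfW$ is the inverse of the covariance matrix of $(\xi_0,\dots,\xi_{N-1})^\top$; the definition for other coefficients is given in Section~\ref{sec:gf}. Golyandina and Zhigljavsky \cite{GZ} raised the problem of deconvoluting $\bfW$. We show that it is governed by the function $\Theta$, and in particular by whether $\Theta$ is \emph{composite}, that is, a composition of two rational functions of degrees at least two.

The paper is organized as follows. Section~\ref{sec:motivation} describes the origin of the problem and the earlier work. In Section~\ref{sec:gf} we express the gf of $\bfW$ through $\Theta$, and in Section~\ref{sec:div} we describe its divisors.

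Section~\ref{sec:exist} deals with existence. Theorem~\ref{th:stat} gives a necessary and sufficient condition for every stationary model and every $N\ge3$ with $N>p$. Theorem~\ref{th:explicit} gives a condition in terms of $\alpha$ alone. It applies, with one exception, to stationary models with $N>(p+1)^2/4$. It also applies to non-stationary models if in addition $N\ge10p$, or if $N\ge2p$ and the zeros of $\alpha$ have equal multiplicities.

Section~\ref{sec:nnd} contains the main result, Theorem~\ref{th:main}, which lists all non-negative definite deconvolutions for every stationary model and every $N>p$. Theorem~\ref{th:all} extends the list to all real coefficients. Section~\ref{sec:concl} is the conclusion.

\section{Motivation: matrix norms in HSLRA and earlier results}\label{sec:motivation}

In Hankel structured low-rank approximation (HSLRA), a series observed in noise is approximated by a series whose Hankel matrix has small rank. If the noise is Gaussian with covariance matrix $\bm\Sigma$, the likelihood measures a residual $\bfx=(x_0,\dots,x_{N-1})^\top$ by $\bfx^\top\bfW\bfx$ with $\bfW=\bm\Sigma^{-1}$. Subspace methods such as Cadzow iterations work instead with the $L\times K$ Hankel matrix $\bfX=(x_{i+j})$ and measure it by $\tr(\bfA\bfX\bfB\bfX^\top)$; see \cite{GiZ}. For symmetric $\bfA$ and $\bfB$, the two forms agree for all $\bfx$ exactly when $\bfW=\bfA\ast\bfB$ \cite[Theorem~1]{GZ}. The matrix form is a squared seminorm if $\bfA$ and $\bfB$ are non-negative definite, and a squared norm if they are positive definite.

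For white noise the problem is to split $1+x+\dots+x^{N-1}$ into two polynomials with non-negative coefficients. The solutions correspond to the ordered factorizations of $N$. This goes back to Krasner and Ranulac \cite{KR}; see also de Bruijn \cite{dB} and, in the present context, \cite{ZGG}. Theorem~\ref{th:main} contains this result as the case $p=0$.

The closest work is \cite{GZ}; our references to it follow the arXiv version. Its Theorems 2--4 list the AR(1) and AR(2) coefficients that admit a symmetric deconvolution, and its Section~6 constructs non-negative definite factors in several cases. For a stationary AR($p$) model, its Section~7 excludes a diagonal factor of size greater than $p$. We are not aware of later results for general $p$. We shall see that the list for AR(2) is incomplete and that, contrary to the conclusion of \cite{GZ}, some stationary models do admit deconvolutions with both factors large. What fails for every stationary model is positive definiteness of both factors.

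Several tools come from elsewhere. The link between compositions and blocks of the monodromy group is due to Ritt \cite{Ritt}; for Blaschke products see \cite{NW}. The description of the curve $\Theta(t)=\Theta(u)$ by subsets of $\spZ_N$, and its relation to compositions, appear in \cite{DPW}. The proof of Theorem~\ref{th:stat} adapts the argument of Fried \cite{Fried} for polynomials. Product formulas like \eqref{eq:comp} below are known for reproducing kernels; see, for example, \cite{AJLM}. The main new point is the converse: in the stationary case, \emph{every} non-negative definite deconvolution comes from such formulas. Its proof uses Clark's orthogonal basis \cite{Clark} and a reversal symmetry, whose scalar form underlies the classical proof for white noise.

\section{Inverse autocovariance matrices and their generating functions}\label{sec:gf}

\subsection{The matrix $\bfW$}

For any real coefficients, define the symmetric $N\times N$ matrix $\bfW=\bfW_N(\alpha)$ by
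\begin{equation}\label{eq:GS}
G_\bfW(t,s)=\frac{\alpha(t)\alpha(s)-\tilde\alpha(t)\tilde\alpha(s)}{1-ts}.
\end{equation}
The numerator vanishes when $ts=1$, so this is a polynomial. It satisfies
\begin{equation}\label{eq:rev}
G_\bfW(0,0)=1,\qquad (ts)^{N-1}G_\bfW(1/t,1/s)=G_\bfW(t,s).
\end{equation}
In particular, its degree in each variable is $N-1$. Hence in any deconvolution $G_\bfA$ and $G_\bfB$ have degrees exactly $L-1$ and $K-1$ in each variable.

We use two classical facts. By the Gohberg--Semencul formula \cite{GS}, $\bfW=\bm\Sigma^{-1}$ for a stationary model. Therefore, for $N\ge2p$, the matrix $\bfW$ is the one studied in \cite{GZ}, whose entries are also polynomials in the $\phi_i$; the size is denoted there by $W+1$. By the Schur--Cohn theorem \cite{KN}, $\bfW$ is non-singular if and only if $\alpha$ and $\tilde\alpha$ are coprime, and it is positive definite if and only if the model is stationary.

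By the Yule--Walker equations, every real positive definite Toeplitz matrix of size $N$ is a positive multiple of the covariance matrix of a stationary AR($p$) model with some $p<N$. Thus Theorems~\ref{th:stat} and~\ref{th:main} apply to \emph{any} stationary noise with a non-singular covariance matrix.

\subsection{Common zeros of $\alpha$ and $\tilde\alpha$}

\begin{lemma}\label{lem:gcd}
Let $g$ be the greatest common divisor of $\alpha$ and $\tilde\alpha$, with $g(0)=1$. Put $q=\deg g$, $\alpha^\circ=\alpha/g$ and $\bfW^\circ=\bfW_{N-q}(\alpha^\circ)$. Then $\bfW^\circ$ is non-singular and
\[
G_\bfW(t,s)=g(t)g(s)\,G_{\bfW^\circ}(t,s).
\]
\end{lemma}

\begin{proof}
The multiplicity of $\rho$ as a zero of $g$ is the smaller of the multiplicities of $\rho$ and $1/\rho$ as zeros of $\alpha$. Hence $t^qg(1/t)=\pm g(t)$ and $\tilde\alpha(t)=\pm g(t)\,t^{N-q}\alpha^\circ(1/t)$. So $\alpha^\circ(t)$ and $t^{N-q}\alpha^\circ(1/t)$ are coprime, and the formula follows from \eqref{eq:GS}.
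\end{proof}

\subsection{Composition and convolution}

Call a real rational function $\Psi$ \emph{admissible} if it fixes $0$, $1$ and $\infty$, and $\Psi(1/t)=1/\Psi(t)$. Its zeros are then the reciprocals of its poles. So the admissible functions of degree $d$ are exactly the irreducible fractions $t^d\beta(1/t)/\beta(t)$, where $\beta$ is a real polynomial with $\beta(0)=1$ and $\deg\beta<d$. We write
\[
Q_\Psi(t,s)=\beta(t)\beta(s)\,\frac{1-\Psi(t)\Psi(s)}{1-ts};
\]
this is the gf of $\bfW_d(\beta)$. Call $\Psi$ \emph{stable} if all its zeros lie in the open unit disc. Then $\Psi$ is a Blaschke product and $\bfW_d(\beta)$ is positive definite.

If $\alpha$ and $\tilde\alpha$ are coprime, then $\Theta$ is admissible of degree $N$ and $G_\bfW=Q_\Theta$. In this case $\Theta$ is stable exactly when the model is stationary.

\begin{lemma}\label{lem:comp}
Let $\Phi$ and $\Psi$ be admissible of degrees $m$ and $d$, and let $\beta$ be the denominator of $\Psi$. Then $\Phi\circ\Psi$ is admissible and
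\begin{equation}\label{eq:comp}
Q_{\Phi\circ\Psi}=Q_\Psi\,F,\qquad F(t,s)=\bigl(\beta(t)\beta(s)\bigr)^{m-1}Q_\Phi\bigl(\Psi(t),\Psi(s)\bigr).
\end{equation}
Here $F$ is the gf of a real symmetric matrix of size $md-d+1$. If $\Phi$ is stable, this matrix is non-negative definite of rank $m$.
\end{lemma}

\begin{proof}
Admissibility is clear. Let $\Phi=\tilde\gamma/\gamma$ with $\gamma(0)=1$, in lowest terms. The polynomials $\beta^m\tilde\gamma(\Psi)$ and $\beta^m\gamma(\Psi)$ have degrees at most $md$, and their ratio has degree $md$. Hence they are coprime, and $\beta^m\gamma(\Psi)$ is the normalized denominator of $\Phi\circ\Psi$. Multiplying and dividing $Q_{\Phi\circ\Psi}$ by $1-\Psi(t)\Psi(s)$ gives \eqref{eq:comp}. The matrix of $F$ is $\bfP\bfW_m(\gamma)\bfP^\top$, where the columns of $\bfP$ are the coefficient vectors of the linearly independent polynomials $\beta^{m-1}\Psi^i$, $0\le i<m$.
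\end{proof}

A non-negative definite matrix of rank $r$ has a gf of the form $\sum_{i=1}^rf_i(t)f_i(s)$ with real polynomials $f_i$. Multiplying two such sums shows that
\begin{equation}\label{eq:nnd}
\bfA,\bfB\succeq0\quad\Longrightarrow\quad \bfA\ast\bfB\succeq0,\quad \rank(\bfA\ast\bfB)\le\rank\bfA\cdot\rank\bfB .
\end{equation}

\section{Divisors of the generating function}\label{sec:div}

In this section $\alpha$ and $\tilde\alpha$ are coprime. A \emph{divisor} is a polynomial $F\in\spC[t,s]$ which divides $Q_\Theta$ and has $F(0,0)=1$.

\subsection{The monodromy group}

Fix a non-critical value $\lambda\ne0,\infty$ of $\Theta$, and let $\Omega=\Theta^{-1}(\lambda)$. Lifting loops based at $\lambda$ gives a transitive permutation group $\cG$ on $\Omega$, the monodromy group. The index $\ind\sigma$ of a permutation of $\Omega$ is $N$ minus the number of its cycles. We need three standard facts; see \cite[Chapter~1]{LZ} and \cite{Ritt,Fried}.

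\begin{itemize}
\item[(M1)] The group $\cG$ is generated by permutations $\sigma_v$, one for each critical value $v$, whose product in a suitable order is the identity. The cycle lengths of $\sigma_v$ are the local degrees of $\Theta$ at the points of $\Theta^{-1}(v)$, and $\sum_v\ind\sigma_v=2N-2$.

\item[(M2)] If $\Theta=\Phi\circ\Psi$, call $\Psi$ a \emph{right factor}. The fibres of $\Psi$ in $\Omega$ form a block system of $\cG$. Every block system arises in this way, and it determines $\Psi$ up to composition with a M\"obius map on the left. One right factor is a rational function of another exactly when its blocks are unions of blocks of the other. In particular, $\cG$ is primitive if and only if $\Theta$ is not composite.

\item[(M3)] The map
\[
F\mapsto\Gamma_F=\{(t,u)\in\Omega^2:F(t,1/u)=0\}
\]
is a bijection from the divisors onto the $\cG$-invariant sets of ordered pairs of distinct points. It turns divisibility into inclusion, and complementary divisors into complementary sets. All in-degrees and out-degrees of the directed graph $\Gamma_F$ equal $\deg_tF=\deg_sF$.
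\end{itemize}

Fact (M3) is the usual correspondence between irreducible factors and Galois orbits, applied to
\begin{equation}\label{eq:bez}
u^{N-1}Q_\Theta(t,1/u)=\alpha(t)\alpha(u)\,\frac{\Theta(t)-\Theta(u)}{t-u}.
\end{equation}
Note that $Q_\Theta$ has no non-constant factor in one variable, because $\alpha$ and $\tilde\alpha$ are coprime and linearly independent. By (M3), a deconvolution cannot exist if $\cG$ is doubly transitive.

\subsection{Stationary models}

Now let the model be stationary. The Blaschke product $\Theta$ maps the unit disc, the unit circle and the exterior onto themselves. Its argument has a positive derivative along the circle, and it has $N-1$ critical points in the open disc, counted with multiplicity \cite{GMR}. Hence there is a smooth function $h$ on the real line with $h'>0$ and $h(0)=0$ such that
\[
z_x=e^{ih(x)}\quad\text{satisfies}\quad \Theta(z_x)=e^{2\pi ix}.
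\]
We have $z_{x+N}=z_x$ and, since $\Theta$ is real, $\bar z_x=z_{-x}$. Take $\lambda=1$ and identify $\Omega=\{z_0,\dots,z_{N-1}\}$ with $\spZ_N$. The unit circle induces the cycle $c:j\mapsto j+1$, so $c\in\cG$.

We have $Q_\Theta(z_x,\bar z_x)>0$, because $\bfW$ is positive definite, and
\begin{equation}\label{eq:circle}
Q_\Theta(z_x,\bar z_y)=\alpha(z_x)\,\overline{\alpha(z_y)}\;\frac{1-e^{2\pi i(x-y)}}{1-z_x\bar z_y}\qquad(x-y\notin N\spZ).
\end{equation}
This function vanishes exactly when $y-x\in\spZ\setminus N\spZ$, and its zeros in either variable are simple.

\begin{lemma}\label{lem:S}
Let the model be stationary and let $F$ be a divisor.
\begin{itemize}
\item[(a)] There is an $N$-periodic set $S_F\subset\spZ\setminus N\spZ$ such that $F(z_x,\bar z_y)=0$ if and only if $y-x\in S_F$. This set determines $F$.
\item[(b)] $F(t,s)=F(s,t)$.
\item[(c)] $F$ is real if and only if $S_F=-S_F$. In this case $(ts)^kF(1/t,1/s)=\pm F(t,s)$, where $k=\deg_tF$.
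\end{itemize}
\end{lemma}

\begin{proof}
Let $j\in\spZ\setminus N\spZ$. Since the zeros of \eqref{eq:circle} are simple, exactly one of $F$ and $Q_\Theta/F$ vanishes at each point $(z_x,\bar z_{x+j})$. The two sets of such $x$ are closed and disjoint, so one of them is the whole line. This defines $S_F$. Since $\Gamma_F=\{(i,j):j-i\in S_F\}$, (M3) completes the proof of (a).

The polynomials $F(s,t)$, $\overline{F(\bar t,\bar s)}$ and $(ts)^kF(1/t,1/s)$ divide $Q_\Theta$; for the last one use \eqref{eq:rev}. As $\bar z_x=1/z_x=z_{-x}$, their sets are $S_F$, $-S_F$ and $-S_F$. This gives (b) and the criterion in (c). For real $F$, the third polynomial is a constant multiple of $F$. Reversing twice shows that the square of the constant is $1$.
\end{proof}

We write $S_\bfA$ and $\Gamma_\bfA$ for the sets attached to $G_\bfA$. Let $\cD$ be the set of degrees of the right factors of $\Theta$, including $1$ and $N$.

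\begin{lemma}\label{lem:right}
Let the model be stationary. For every $d\in\cD$ there is a unique admissible right factor $\Psi_d$ of degree $d$. It is stable, and $Q_{\Psi_d}$ is the divisor with the set $(N/d)\spZ\setminus N\spZ$. If $d,d'\in\cD$ and $d\mid d'$, then $\Psi_{d'}=\Phi\circ\Psi_d$ with $\Phi$ admissible and stable.
\end{lemma}

\begin{proof}
A block system is invariant under $c$, so it consists of the cosets of a subgroup of $\spZ_N$. Thus there is only one system with blocks of size $d$. Since $\Theta$ takes distinct values at $0$, $1$ and $\infty$, so does every right factor. By (M2), exactly one right factor $\Psi$ of degree $d$ fixes these three points.

The functions $\overline{\Psi(\bar t)}$ and $1/\Psi(1/t)$ are also right factors of degree $d$ fixing the three points, so they equal $\Psi$. Hence $\Psi$ is admissible. If $\Theta=\Phi\circ\Psi$, then $\Phi$ is admissible too, because $\Psi$ maps the sphere onto itself. Every zero of $\Psi$ is a zero of $\Theta$, so $\Psi$ is stable. Every zero of $\Phi$ is the image under $\Psi$ of a zero of $\Theta$, so $\Phi$ is stable.

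By Lemma~\ref{lem:comp}, $Q_\Psi$ is a divisor. By \eqref{eq:bez} for $\Psi$, its graph consists of the pairs of distinct points in a common block, which gives the stated set. Finally, if $d\mid d'$, then $\Psi_d$ is a right factor of $\Psi_{d'}$ by (M2), and we apply what has been proved to $\Psi_{d'}$ in place of $\Theta$.
\end{proof}

\section{Existence of the deconvolution}\label{sec:exist}

\subsection{Stationary models of any order}

\begin{theorem}\label{th:stat}
Let the model be stationary, $N\ge3$ and $0\le p<N$. A deconvolution of $\bfW$ exists if and only if one of the following holds:
\begin{itemize}
\item[(a)] $\Theta$ is composite;
\item[(b)] $N\ge5$ is prime, and in the open unit disc $\Theta$ has either a single critical point, or $N-1$ simple critical points which are mapped to two values, $(N-1)/2$ points to each.
\end{itemize}
The factors of every deconvolution are symmetric.
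\end{theorem}

\begin{proof}
Symmetry is Lemma~\ref{lem:S}(b). Suppose that a deconvolution exists and $\Theta$ is not composite. Then $\cG$ is primitive, is not doubly transitive, and contains an $N$-cycle. By theorems of Schur and Burnside \cite[Sections 11 and 25]{Wie}, such a group has prime degree and is permutation isomorphic to a group of maps $j\mapsto aj+b$ of $\spZ_N$. The sets $S_\bfA$ and $S_\bfB$ are non-empty, disjoint and symmetric about $0$, so $N\ge5$.

An affine map other than the identity is either an $N$-cycle, or has one fixed point and $(N-1)/e$ cycles of some length $e\ge2$. Its index is $N-1$ in the first case and $(N-1)(1-1/e)$ in the second. The indices of the $\sigma_v$ with $|v|<1$ add up to $N-1$. So these permutations are either one $N$-cycle or two involutions with one fixed point each. This is (b).

Conversely, in case (a) Lemmas~\ref{lem:right} and~\ref{lem:comp} give a deconvolution. Assume (b). The reflection $t\mapsto1/\bar t$ commutes with $\Theta$ and fixes $\Omega$ pointwise. Hence a loop and its mirror image induce the same permutation, and $\cG$ is generated by the loops in the closed disc. So $\cG$ is generated either by $c$ or by two involutions with product $c$. In both cases every element of $\cG$ conjugates $c$ to $c^{\pm1}$, and therefore preserves the set of pairs $(i,j)$ with $j-i=\pm1$. By (M3) and Lemma~\ref{lem:S}(c), there is a real divisor of degree $2<N-1$ in each variable.
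\end{proof}

\subsection{A criterion in terms of the coefficients}

\begin{theorem}\label{th:explicit}
Let $p\ge1$ and $N\ge3$. Assume one of the following:
\begin{itemize}
\item[(H1)] the model is stationary, $N>(p+1)^2/4$ and $(p,N)\ne(3,5)$;
\item[(H2)] $N\ge2p$ and all zeros of $\alpha$ have the same multiplicity;
\item[(H3)] $N\ge10p$ and $N>(p+1)^2/4$.
\end{itemize}
Then a deconvolution of $\bfW$ exists if and only if at least one of the following holds:
\begin{itemize}
\item[(i)] $\alpha(\rho)=\alpha(1/\rho)=0$ for some $\rho\in\spC$, possibly $\rho=\pm1$;
\item[(ii)] $\alpha(t)=\beta(t^d)$ for a real polynomial $\beta$ and a divisor $d\ge2$ of $N$;
\item[(iii)] $\alpha(t)=\beta(t)^m$ for a real polynomial $\beta$ and a divisor $m\ge2$ of $N$.
\end{itemize}
The factors can then be chosen symmetric.
\end{theorem}

We first prove three lemmas. In all of them $p\ge1$ and (i) fails, so that $\Theta$ is admissible of degree $N$. Its local degree at both $0$ and $\infty$ is $N-p$. Its other poles are the zeros of $\alpha$, and its other zeros are their reciprocals.

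\begin{lemma}\label{lem:long}
Let $N>(p+1)^2/4$ and $\Theta=\Phi\circ\Psi$, where $\deg\Phi=m$ and $\deg\Psi=d$. Then $\alpha(t)=\beta(t^d)$ or $\alpha(t)=\beta(t)^m$ for a real polynomial $\beta$.
\end{lemma}

\begin{proof}
We may assume that $\Psi$, and hence $\Phi$, fixes $0$ and $\infty$. At either of these points, the product of the local degrees of $\Phi$ and $\Psi$ is $N-p$. If these local degrees were less than $m$ and $d$ respectively, we would have
\[
p\ge md-(m-1)(d-1)=m+d-1\ge2\sqrt N-1,
\]
contrary to the assumption.

If $\Phi$ has local degree $m$ at $0$ or at $\infty$, then $m$ divides the multiplicities of all zeros or of all poles of $\Theta$. Hence $\alpha=\beta^m$ with $\beta$ real. Otherwise $\Psi$ has local degree $d$ at both points, so it is a multiple of $t^d$. The poles of $\Theta$, with their multiplicities, are then invariant under multiplication by the $d$-th roots of unity. Hence $\alpha(t)=\beta(t^d)$.
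\end{proof}

\begin{lemma}\label{lem:equal}
Under (H2), the existence of a deconvolution implies (ii) or (iii).
\end{lemma}

\begin{proof}
Let $e$ be the common multiplicity, and suppose that (iii) fails. Since $e\mid p$, the numbers $e$ and $N-p$ are coprime. The permutation $\sigma_0$ has a cycle $C$ of length $N-p$, and the set $R$ of the other $p$ points splits into cycles of length $e$. So $\sigma_0^e$ fixes $R$ pointwise and is transitive on $C$. Thus, for $x\in R$, an invariant graph either contains $\{x\}\times C$ or is disjoint from it.

It follows that one of $\Gamma_\bfA$ and $\Gamma_\bfB$ has out-degree at least $N-p$. The other graph, $\Gamma$, has out-degree between $1$ and $p-1<N-p$. Hence $\Gamma$ has no arcs from $R$ to $C$. As its in-degrees and out-degrees are equal, it has no arcs from $C$ to $R$ either.

The connected components of $\Gamma$ form a block system with blocks of some size $d\ge2$, and $C$ is a union of blocks. Let $\Psi$ be a corresponding right factor fixing $0$ and $\infty$. As $\lambda$ moves towards $0$, the points of $C$ are those which tend to $0$. A fibre of $\Psi$ through a point near $0$ has points near every zero of $\Psi$. Hence $0$ is the only zero of $\Psi$. The same argument, with the same graph $\Gamma$ and with $\sigma_\infty$, shows that $\infty$ is the only pole. So $\Psi$ is a multiple of $t^d$, and (ii) follows as in Lemma~\ref{lem:long}.
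\end{proof}

The next lemma uses a result of Burness and Guralnick \cite[Corollary~2]{BG}, which depends on the classification of finite simple groups. \emph{If a primitive group of degree $N$ has an element of prime order $\ell$ fixing more than $N/\sqrt{\ell+1}$ points, then it is a subgroup of $\Sym(m)\wr\Sym(r)$ containing $\Alt(m)^r$, in the product action on $\Delta^r$, where $\Delta$ is the set of $k$-element subsets of $\{1,\dots,m\}$.} We may take $1\le k\le m/2$.

\begin{lemma}\label{lem:alt}
If $N\ge10p$ and $\Theta$ is not composite, then $\cG\supset\Alt(N)$.
\end{lemma}

\begin{proof}
Let $\alpha$ have $p'$ distinct zeros, $1\le p'\le p$. Both $\sigma_0$ and $\sigma_\infty$ have index $N-p'-1$. By (M1), the other generators $\tau_1,\tau_2,\dots$ have total index $2p'$. So there is at least one of them, and each moves at most $4p\le2N/5$ points. A power of $\tau_1$ has prime order and fixes at least $3N/5>N/\sqrt3$ points. The quoted result therefore applies. Put $M=|\Delta|$. The permutation $\sigma_0$ has a cycle of length at least $9N/10$. We show that, unless $r=k=1$, all its cycles have length at most $2N/3$.

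Let $r\ge2$. Then $M\ge3$, since for $M=2$ the pairs of opposite vertices of the cube $\Delta^r$ are blocks. An element which permutes the coordinates non-trivially fixes at most $N/M$ points, so no $\tau_i$ does this. The primitive group $\cG$ is transitive on the coordinates and is generated by $\sigma_0$ and the $\tau_i$. Hence $\sigma_0$ permutes the coordinates cyclically. After relabelling,
\[
\sigma_0(x_1,\dots,x_r)=(\pi x_r,x_1,\dots,x_{r-1})
\]
for a permutation $\pi$ of $\Delta$, and $\sigma_0^r$ acts as $\pi$ on each coordinate. Suppose that $x_1,\dots,x_r$ meet exactly $\nu$ cycles of $\pi$. The product of the lengths of these cycles is at most $(M/\nu)^\nu$. So the cycle of $\sigma_0$ through $(x_1,\dots,x_r)$ has length at most
\[
r(M/\nu)^\nu=Nr\,\nu^{-\nu}M^{\nu-r}.
\]
For $\nu=r$ this is at most $N/2$. For $\nu<r$ it is at most $2N/3$, because $r/\nu\le2^{r-\nu}$ and $M\ge3$.

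Let $r=1$ and $k\ge2$. Then $m\ge5$, as $N\ge10$, and $\sigma_0$ is induced by some $\pi\in\Sym(m)$. If a $k$-element set meets exactly $\nu$ cycles of $\pi$, its cycle under $\sigma_0$ has length at most $(m/\nu)^\nu$. For $\nu=1$ this is $m\le N/2$. For $2\le\nu\le k\le m/2$ we have
\[
N\ge\binom m\nu\ge(m/\nu)^{\nu-1}(m-\nu+1)\ge\frac{\nu+1}{2}\,(m/\nu)^\nu\ge\frac32\,(m/\nu)^\nu .
\]
Therefore $r=k=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:explicit}]
If (i) holds, the model is not stationary, so $N-p\ge2$ by (H2) or (H3). Lemma~\ref{lem:gcd} then gives a symmetric deconvolution with factors of sizes $q+1$ and $N-q$.

From now on let (i) fail. In cases (ii) and (iii) take $\beta(0)=1$. Then $\Theta=\Phi\circ\Psi$ with
\[
\Phi=\frac{t^{N/d}\beta(1/t)}{\beta(t)},\quad\Psi=t^d\qquad\text{or}\qquad\Phi=t^m,\quad\Psi=\frac{t^{N/m}\beta(1/t)}{\beta(t)},
\]
respectively. These functions are admissible. Their degrees are at least two, since $d,m\le p<N$. Lemma~\ref{lem:comp} gives a symmetric deconvolution.

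Conversely, let a deconvolution exist. Under (H2) we apply Lemma~\ref{lem:equal}. Under (H1) or (H3) it is enough, by Lemma~\ref{lem:long}, to show that $\Theta$ is composite. Under (H3) this follows from Lemma~\ref{lem:alt}, since $\Alt(N)$ is doubly transitive. Under (H1) we have to exclude case (b) of Theorem~\ref{th:stat}. In that case the local degree $N-p$ at $0$ is $1$ or $2$, so $p\ge N-2$ and $N\ge5$. Together with $N>(p+1)^2/4$, this forces $(p,N)=(3,5)$.
\end{proof}

\begin{remark}\rm
For every $p\ge3$ the criterion fails at $N=\lfloor(p+1)^2/4\rfloor$, even for stationary models. Take $d=\lfloor(p+1)/2\rfloor$ and $m=p+1-d$, so that $N=dm$. Let
\[
\Psi=t^{d-1}\frac{t-\rho}{1-\rho t},\qquad\Phi=t^{m-1}\frac{t-\rho'}{1-\rho't},\qquad0<\rho,\rho'<1,
\]
where $1/\rho'$ is not a critical value of $\Psi$. Then $\Phi\circ\Psi$ is the function $\Theta$ of the stationary model with $\alpha=(1-\rho t)^m(1-\rho'\Psi)$, whose order is $d+m-1=p$. A deconvolution exists by Lemma~\ref{lem:comp}. However, (ii) fails because $\phi_1\ge\rho(m-\rho')>0$, and (iii) fails because $\alpha$ has simple zeros. Thus the quadratic bound in (H1) is sharp. So is (H3) for $p\ge38$, where its first inequality follows from the second.
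\end{remark}

\begin{remark}\label{rem:diag}\rm
Let $\alpha$ and $\tilde\alpha$ be coprime, and let $\delta$ be the greatest common divisor of $N$ and all $i$ with $\phi_i\ne0$. By \eqref{eq:bez}, $ts-\omega$ divides $Q_\Theta$ exactly when $\omega\ne0,1$ and $\Theta(t/\omega)=\Theta(t)$, that is, when $\omega^\delta=1$ and $\omega\ne1$. Since $Q_\Theta$ is square-free, the diagonal factors of $\bfW$ are those with gf $P(ts)$, where $P$ is a real divisor of $1+x+\dots+x^{\delta-1}$. Their size is at most $\delta$, and $\delta\mid p$. This sharpens the result of \cite[Section~7]{GZ}.
\end{remark}

\subsection{AR(1) and AR(2)}

For $p\le2$ the zeros of $\alpha$ always have equal multiplicities, so (H2) gives the following.

\begin{corollary}\label{cor:ar2}
For $p=1$ and $N\ge3$, a deconvolution exists if and only if $|\phi_1|=1$. For $p=2$ and $N\ge4$, it exists if and only if $\phi_2=-1$, or $\phi_2=1\pm\phi_1$, or $N$ is even and $\phi_1(\phi_1^2+4\phi_2)=0$.
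\end{corollary}

\begin{remark}\rm
The first statement agrees with \cite[Theorem~2]{GZ}. The second corrects \cite[Theorem~3]{GZ}, which allows two tridiagonal factors only if $\phi_2=-1$ and $|\phi_1|\ge2$, or if $(\phi_1,\phi_2)=(0,1)$.

Let $N=2d$ and $\alpha=\beta^2$, where $\beta=1-\rho t$ and $0<|\rho|<1$. This model is stationary. With $\tilde\beta=t^{d-1}(t-\rho)$, formula \eqref{eq:GS} gives
\[
G_\bfW(t,s)=\bigl(\beta(t)\beta(s)+\tilde\beta(t)\tilde\beta(s)\bigr)\,G_{\bfW_d(\beta)}(t,s).
\]
Both factors are tridiagonal and non-negative definite. For $N=4$,
\[
\bfW=\begin{pmatrix}1&-\rho&0\\-\rho&2\rho^2&-\rho\\0&-\rho&1\end{pmatrix}\ast\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}.
\]
Here $\phi_1^2+4\phi_2=0$, and the leading coefficient $(\phi_1^2+4\phi_2)(t+\phi_2)^2$ in the proof of \cite[Lemma~7]{GZ} vanishes. The lines $\phi_2=1\pm\phi_1$ also give tridiagonal factors: for $\alpha=(1\pm t)\beta$ with any real $\rho$, we have $G_\bfW=(1\pm t)(1\pm s)\,G_{\bfW_{N-1}(\beta)}$.
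\end{remark}

\section{Construction of all non-negative definite deconvolutions}\label{sec:nnd}

\subsection{Stationary models}

Let the model be stationary. A \emph{chain} of length $k$ is a sequence $1=d_0<d_1<\dots<d_k=N$ of elements of $\cD$, each dividing the next. By Lemma~\ref{lem:right}, chains correspond to the ways of writing $\Theta$ as a composition of $k$ stable admissible functions of degrees $m_j=d_j/d_{j-1}\ge2$. For a chain, put
\begin{equation}\label{eq:chain}
F_j=\frac{Q_{\Psi_{d_j}}}{Q_{\Psi_{d_{j-1}}}},\qquad G_\bfA=\prod_{j\text{ odd}}F_j,\qquad G_\bfB=\prod_{j\text{ even}}F_j .
\end{equation}
Here $\Psi_1=t$ and $Q_{\Psi_1}=1$.

\begin{theorem}\label{th:main}
Let the model be stationary and $0\le p<N$. Formula \eqref{eq:chain} gives a bijection between the chains of length $k\ge2$ and the non-negative definite deconvolutions of $\bfW$, taken up to the order of the factors. The matrix $\bfA$ in \eqref{eq:chain} has
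\[
L=1+\sum_{j\text{ odd}}(d_j-d_{j-1}),\qquad\rank\bfA=\prod_{j\text{ odd}}m_j ,
\]
and the same formulas with even $j$ hold for $\bfB$. In particular, a non-negative definite deconvolution exists if and only if $\Theta$ is composite.
\end{theorem}

The proof rests on two lemmas. In both, $\bfW=\bfA\ast\bfB$ with $\bfA$ and $\bfB$ symmetric and non-negative definite, and factors of size one are allowed.

By Lemma~\ref{lem:S}(c), and since $a_{L-1,L-1}\ge0=a_{0,0}-1$,
\begin{equation}\label{eq:revA}
(ts)^{L-1}G_\bfA(1/t,1/s)=G_\bfA(t,s).
\end{equation}
Indeed, the sign in that lemma equals $a_{L-1,L-1}$. The same identity holds for $\bfB$.

Write $\bfA=\bfU^\top\bfU$, where $\bfU$ is real with $r=\rank\bfA$ rows, and put $u(t)=\bfU(1,t,\dots,t^{L-1})^\top$. Define $v(t)\in\spC^{r'}$ from $\bfB$ in the same way. For the standard Hermitian inner product,
\[
\langle u(t),u(s)\rangle=G_\bfA(t,\bar s),\qquad\langle v(t),v(s)\rangle=G_\bfB(t,\bar s).
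\]

\begin{lemma}\label{lem:tensor}
The vectors $f_j=u(z_j)\otimes v(z_j)$, $0\le j<N$, form an orthogonal basis of $\spC^r\otimes\spC^{r'}$.
\end{lemma}

\begin{proof}
We have $\langle f_i,f_j\rangle=Q_\Theta(z_i,\bar z_j)$, so the $f_j$ are non-zero and orthogonal by \eqref{eq:circle}. Let $E$ be the span of all vectors $u(t)\otimes v(t)$. These are the values of a vector polynomial of degree at most $N-1$, so $\dim E\le N$. Hence the $f_j$ form a basis of $E$. It remains to show that $E$ is the whole space.

Let $u^*(t)=t^{L-1}u(1/t)$, which is again a vector polynomial. By \eqref{eq:revA}, for $t\ne0$ and $|z|=1$,
\[
\|u^*(\bar t)\|^2=G_\bfA(\bar t,t)=\|u(t)\|^2,\qquad|\langle u^*(\bar t),u(z)\rangle|=|G_\bfA(\bar t,z)|=|\langle u(t),u(z)\rangle| .
\]
Thus $u^*(\bar t)\otimes v(t)$ has the same norm as $u(t)\otimes v(t)\in E$, and its inner products with the $f_j$ have the same moduli. Bessel's inequality for $u^*(\bar t)\otimes v(t)$ is therefore an equality, and this vector lies in $E$.

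If $\zeta$ is orthogonal to $E$, the polynomial $\langle u^*(s)\otimes v(t),\zeta\rangle$ in $s$ and $t$ vanishes whenever $s=\bar t$. Hence it is identically zero. The vectors $u^*(s)$ span $\spC^r$ and the vectors $v(t)$ span $\spC^{r'}$, so $\zeta=0$.
\end{proof}

\begin{lemma}\label{lem:euclid}
Let $m$ be the least positive element of $T=S_\bfB\cup N\spZ$. Then $T\subset m\spZ$.
\end{lemma}

\begin{proof}
For real $x$ and $y$, put
\[
a(x,y)=e^{-i(L-1)(h(x)-h(y))/2}\,G_\bfA(z_x,\bar z_y).
\]
Define $b(x,y)$ from $\bfB$ in the same way, and let $w=ab$. By \eqref{eq:revA}, these functions are real and symmetric. They are the inner products of the vectors $u(z_x)$ and $v(z_x)$ multiplied by unimodular factors. So Lemma~\ref{lem:tensor} and Parseval's identity give
\begin{equation}\label{eq:parseval}
a(x,y)\,b(x',y')=\sum_{j=0}^{N-1}\frac{a(x,j)\,b(x',j)\,a(y,j)\,b(y',j)}{w(j,j)}
\end{equation}
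for all real $x,y,x',y'$. We have $w(j,j)>0$, and by \eqref{eq:circle} the function $w(\cdot,j)$ has simple zeros at the points of $j+(\spZ\setminus N\spZ)$ and no others. Hence
\begin{equation}\label{eq:sign}
\operatorname{sign}w(x,j)=\operatorname{sign}\frac{\sin\pi(x-j)}{x-j}\qquad(0<|x-j|<N).
\end{equation}
Also, $a(x,y)=0$ exactly when $y-x\in S_\bfA=\spZ\setminus T$. The set $T$ is $N$-periodic and $T=-T$.

Suppose that the lemma is false, and let $n$ be the least positive element of $T$ not divisible by $m$. Then $m<n<N$. Indeed, if $m\mid N$, this follows from periodicity; otherwise $N-m$ is a positive element of $T$ not divisible by $m$. By the minimality of $n$ we have $n-m\notin T$, so $a(m,n)=0$.

Take $x=m$, $y=n$, $x'=m+\frac12$ and $y'=n-\frac12$. For an integer $j$, the function $a(\cdot,j)$ has no zeros outside $\spZ$. By continuity,
\[
\kappa_j=\frac{a(m,j)}{a(x',j)}\cdot\frac{a(n,j)}{a(y',j)}\ge0 .
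\]
Moreover, $\kappa_j>0$ exactly when $j-m\in T$ and $n-j\in T$. Identity \eqref{eq:parseval} becomes
\begin{equation}\label{eq:zero}
0=\sum_{j=0}^{N-1}\kappa_j\,\frac{w(x',j)\,w(y',j)}{w(j,j)} .
\end{equation}

If $m<j<n$, then $\kappa_j=0$. Otherwise $j-m$ and $n-j$ would be positive elements of $T$ less than $n$; both would be divisible by $m$, and so would $n$. For all other $j$ we have $(x'-j)(y'-j)>0$. By \eqref{eq:sign}, the product $w(x',j)w(y',j)$ then has the sign of $\sin\pi x'\sin\pi y'$, which is non-zero and independent of $j$. Finally, $\kappa_0>0$, because $-m$ and $n$ belong to $T$. So the sum in \eqref{eq:zero} is not zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Every chain gives a deconvolution.} By Lemmas~\ref{lem:right} and~\ref{lem:comp}, $F_j$ is the gf of a non-negative definite matrix of size $d_j-d_{j-1}+1$ and rank $m_j$. The product of all $F_j$ is $Q_\Theta$. By \eqref{eq:nnd}, the matrices \eqref{eq:chain} are non-negative definite, and their ranks are at most the stated products. The ranks equal these products, since $\rank\bfA\cdot\rank\bfB\ge\rank\bfW=m_1\cdots m_k$. Both sizes are at least two exactly when $k\ge2$.

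\emph{The deconvolution determines the chain.} By Lemma~\ref{lem:right},
\begin{equation}\label{eq:levels}
S_{F_j}=(N/d_j)\spZ\setminus(N/d_{j-1})\spZ .
\end{equation}
These sets belong alternately to $S_\bfA$ and $S_\bfB$. Hence $N/d_{j-1}$ is the least positive multiple of $N/d_j$ outside that one of $S_\bfA$, $S_\bfB$ which contains $N/d_j$. Starting from $N/d_k=1$, we recover the chain.

\emph{Every deconvolution comes from a chain.} We use induction on $N$, allowing factors of size one and chains of length $0$ or $1$. The case $N=1$ is trivial. Let $N\ge2$, and name the factors so that $1\in S_\bfA$. The number $m$ of Lemma~\ref{lem:euclid} is then at least $2$, and it divides $N$. If $m=N$, then $S_\bfB$ is empty and $\bfB=(1)$, which corresponds to the chain $1<N$.

Let $m<N$ and $d=N/m$. Since $m\in S_\bfB\subset m\spZ$, the connected components of the $\cG$-invariant graph $\Gamma_\bfB$ are the cosets of $m\spZ_N$. They form a block system, so $d\in\cD$ by (M2). Write $\Theta=\Phi\circ\Psi_d$ as in Lemma~\ref{lem:right}. The set of $Q_{\Psi_d}$ contains $S_\bfB$, so $G_\bfB$ divides $Q_{\Psi_d}$. Thus
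\[
Q_{\Psi_d}=G_{\bfA'}G_\bfB,\qquad G_\bfA=G_{\bfA'}F,
\]
where $F$ is given by \eqref{eq:comp} with $\Psi=\Psi_d$, and $\bfA'$ is a real symmetric matrix of size at most $d$.

We claim that $\bfA'$ is non-negative definite. Let $t_1,\dots,t_d$ be the solutions of $\Psi_d(t)=1$; they are distinct points of the unit circle. By \eqref{eq:comp},
\[
G_\bfA(t_i,\bar t_j)=Q_\Phi(1,1)\;\beta(t_i)^{m-1}\,\overline{\beta(t_j)}^{\,m-1}\,G_{\bfA'}(t_i,\bar t_j),
\]
where $Q_\Phi(1,1)>0$ and $\beta(t_i)\ne0$. The matrix on the left is non-negative definite. Hence so is $(G_{\bfA'}(t_i,\bar t_j))=\bfV\bfA'\bfV^*$, where $\bfV=(t_i^l)$ is a Vandermonde matrix of full column rank. This proves the claim.

By the induction hypothesis for $\Psi_d$, the pair $\bfA'$, $\bfB$ comes, in some order, from a chain $d_0<\dots<d_{k-1}=d$ with $k\ge2$. Right factors of $\Psi_d$ are right factors of $\Theta$, so adding $d_k=N$ gives a chain for $\Theta$, with $F_k=F$. By \eqref{eq:levels}, $m\in S_{F_{k-1}}$. Since $m\in S_\bfB$, the polynomial $F_{k-1}$ is one of the factors of $G_\bfB$, while $F_k$ is a factor of $G_\bfA$. So the factors alternate as in \eqref{eq:chain}.
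\end{proof}

\begin{corollary}\label{cor:pd}
For a stationary model, every non-negative definite deconvolution satisfies $\rank\bfA\cdot\rank\bfB=N$, and at least one factor is singular. One factor is positive definite exactly when the chain has the form $1<d<N$; its gf is then $Q_{\Psi_d}$. For prime $N$ there is no non-negative definite deconvolution.
\end{corollary}

\begin{proof}
Let $J$ be the set of odd, or of even, indices of the chain. For the corresponding factor, the size minus one and the rank minus one are
\[
\sum_{j\in J}(m_j-1)\prod_{i<j}m_i\qquad\text{and}\qquad\sum_{j\in J}(m_j-1)\prod_{i<j,\ i\in J}m_i .
\]
They are equal if and only if $J=\{1\}$. The other statements are immediate from Theorem~\ref{th:main}.
\end{proof}

\begin{remark}\rm
If $p\ge1$ and $N>(p+1)^2/4$, the set $\cD$ can be read from $\alpha$. Let $\delta$ be as in Remark~\ref{rem:diag}, and let $\mu$ be the greatest common divisor of $N$ and the multiplicities of the zeros of $\alpha$. By Lemma~\ref{lem:long} and the compositions in the proof of Theorem~\ref{th:explicit},
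\[
\cD=\{d:d\mid\delta\}\cup\{N/m:m\mid\mu\}.
\]
For $p=0$ we have $\Theta=t^N$, and $\cD$ consists of all divisors of $N$. The chains are then the ordered factorizations of $N$, as in \cite{KR,ZGG}.
\end{remark}

\subsection{Arbitrary real coefficients}

\begin{theorem}\label{th:all}
Let $0\le p<N$, let the coefficients be any real numbers, and let $g$, $\alpha^\circ$ and $\bfW^\circ$ be as in Lemma~\ref{lem:gcd}. If $\alpha^\circ$ has a zero in the closed unit disc, then $\bfW$ has no non-negative definite deconvolution. Otherwise its non-negative definite deconvolutions are exactly the pairs of matrices of sizes at least two with
\[
G_\bfA=g_1(t)g_1(s)\,G_{\bfA^\circ},\qquad G_\bfB=g_2(t)g_2(s)\,G_{\bfB^\circ}.
\]
Here $g=g_1g_2$ with real polynomials satisfying $g_1(0)=g_2(0)=1$, and $\bfA^\circ$, $\bfB^\circ$ are, in either order, the matrices \eqref{eq:chain} for a chain of $\bfW^\circ$ of any length $k\ge0$.
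\end{theorem}

\begin{proof}
The listed pairs are non-negative definite deconvolutions by Lemma~\ref{lem:gcd} and \eqref{eq:nnd}. Conversely, take such a deconvolution. The polynomial $G_{\bfW^\circ}$ has no non-constant factor in one variable. By unique factorization and the symmetry of $\bfA$ and $\bfB$, their gfs have the displayed form with symmetric matrices satisfying $\bfA^\circ\ast\bfB^\circ=\bfW^\circ$.

We have $\bfA=\bfP\bfA^\circ\bfP^\top$, where $\bfP$ is the matrix of multiplication by $g_1$. As $\bfP$ has full column rank, $\bfA^\circ$ is non-negative definite, and the same holds for $\bfB^\circ$. By \eqref{eq:nnd}, the non-singular matrix $\bfW^\circ$ is positive definite. So $\alpha^\circ$ defines a stationary model. It remains to apply Theorem~\ref{th:main}, whose proof covers factors of size one.
\end{proof}

\begin{remark}\rm
In \cite[Section~6.2]{GZ} no general construction was found for $\phi_2=-1$ and $|\phi_1|>2$. In this case $g=\alpha=(1-\rho t)(1-t/\rho)$ with real $\rho$, and $\bfW^\circ$ is the identity matrix of size $N-2$. Theorem~\ref{th:all} gives the tridiagonal non-negative definite factors
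\[
G_\bfA=(1-\rho t)(1-\rho s)\,P_1(ts),\qquad G_\bfB=(1-t/\rho)(1-s/\rho)\,P_2(ts)
\]
for every splitting $P_1(x)P_2(x)=1+x+\dots+x^{N-3}$ with non-negative coefficients and $P_1(0)=1$.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have found all non-negative definite deconvolutions of $\bfW$ for every order $p<N$ and all real coefficients. For stationary models we have also decided the existence of a deconvolution with arbitrary real factors. For non-stationary models this last question is answered under (H2) or (H3), which include $p\le2$ in the ranges of sizes treated in \cite{GZ}. We leave it open for the remaining non-stationary models, where $N$ is small compared with $\max\{10p,(p+1)^2/4\}$.

For HSLRA, the results have the following meaning. Let the noise be stationary with a non-singular covariance matrix, and let $2\le L\le N-1$. No positive definite weights $\bfA$ and $\bfB$ reproduce the likelihood norm. Non-negative definite weights do so precisely for the window lengths and matrices given by Theorem~\ref{th:main}. Such weights exist, for a suitable $L$, for the seasonal models $\alpha(t)=\beta(t^d)$ and for the models $\alpha=\beta^m$, provided that $p\ge1$ and $d\ge2$ or $m\ge2$, respectively, divides $N$. When $p\ge1$ and $N>(p+1)^2/4$, they exist for no other stationary models.

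\end{document}
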